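# Concave Exact Penalties and Collapses of Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-negative concave function on a polytope $K$ is an exact penalty for concave minimization over its zero set $X$, but the penalized d.c. program may have infeasible critical points. We determine when these can be removed by choosing another concave penalty, finite on the whole space, with the same zero set in $K$. This is possible if and only if $K$ collapses onto $X$ through its own faces. More generally, among penalties that have finitely many infeasible critical points and are differentiable at them, the least number of such points is the discrete Morse number of $(K,X)$. In every dimension at least four, this number can be arbitrarily large with $X$ contractible, and it is NP-hard to decide whether it is zero. We also determine the effect of artificial variables.

## 1. Introduction

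Consider a polytope $K\subset\mathbb R^n$ and concave functions $f,g:\mathbb R^n\to\mathbb R$ with $g\ge0$ on $K$. Assume that the program

$$\min\{f(x):x\in K,\ g(x)\le0\}\tag{P}$$

has a non-empty feasible set $X$. Le Thi Hoai An, Pham Dinh Tao and Le Dung Muu [14] proved that, for all large $t$, it has the same solutions as the d.c. (difference of convex functions) program

$$\min\{f(x)+tg(x):x\in K\}.\tag{$\mathrm P_t$}$$

Their theorem and its extensions [12, 13] concern minimizers. Local methods such as the d.c. algorithm guarantee only a critical point, and a critical point of $(\mathrm P_t)$ can be infeasible however large $t$ is. The usual remedy is to impose a constraint qualification on the given constraint functions, at infeasible points as well as feasible ones (see [6, 7, 17]).

The theorem of [14] offers another possibility. It applies to *every* non-negative concave function with zero set $X$ in $K$, so we are free to choose among them. Can $g$ be chosen so that all critical points are feasible? If not, how many infeasible ones must remain?

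We answer both questions in Theorem 3. All infeasible critical points can be removed exactly when $K$ collapses onto $X$ in the sense of Whitehead [19], with no subdivision of faces allowed. Among penalties that have finitely many infeasible critical points and are differentiable at them, the least number of such points is the least number of critical cells of a discrete Morse function [8] on $(K,X)$. Both answers depend only on the face lattice of $K$ and on which faces are feasible. They are not determined by the topology of $X$: a path of edges of a 4-polytope can force arbitrarily many infeasible critical points.

Convexity is known to produce collapses in other settings. Chen, Frick and Shiu [5] and Jeffs and Novik [10] obtain them for nerves of convex open covers of a convex set, and in that setting the converse is false [10]. The idea of grouping cells by a common optimizer, used in Theorem 1, appears in [1, 2]. In the opposite direction, Bloch [4] represents a discrete Morse function by a height function on a newly embedded barycentric subdivision. Our Theorem 2 realizes every discrete Morse function on $(K,X)$ by a concave function on the given polytope. We know of no earlier realization of this kind, nor of an earlier necessary and sufficient condition for concave penalties.

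Section 2 gives the definitions and examines the classes of programs listed in [14]. Section 3 proves the main result. Section 4 treats obstructions, complexity and artificial variables.

## 2. Concave Penalties and Their Critical Points

Faces are non-empty unless stated otherwise, and $K$ is a face of itself. The *carrier* of $x\in K$ is the face containing $x$ in its relative interior. For each face $F$ we fix an affine function $\ell_F$ with

$$0\le\ell_F\le\tfrac12\ \text{ on }K,\qquad \{x\in K:\ell_F(x)=0\}=F.$$

A *concave penalty* for $(K,X)$ is a concave function $g:\mathbb R^n\to\mathbb R$ that vanishes on $X$ and is positive on $K\setminus X$. If it vanishes at $x\in K$, it vanishes on the carrier of $x$. Hence $X$ is a union of faces. Conversely, any non-empty union of faces $X$ has the concave penalty $\min_{E\subset X}\ell_E$, where $E$ runs over faces. From now on $X$ is such a union, and

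$$\mathcal U(K,X)=\{F: F\text{ is a face of }K,\ F\not\subset X\}.$$

These are the carriers of the infeasible points.

Let $\partial^+h(x)$ be the set of supergradients of a concave function $h$ at $x$. A point $x\in K$ is *critical* for $h$ if

$$\langle\xi,y-x\rangle\ge0\quad\text{for some }\xi\in\partial^+h(x)\text{ and all }y\in K.\tag{1}$$

This is d.c. criticality for the decomposition $\chi_K-(-h)$ used in [14], where $\chi_K$ is the indicator function of $K$. A vector $\xi$ satisfying (1), viewed as a linear function, is constant on the carrier of $x$. We require penalties to be finite outside $K$ because, after extension by $-\infty$, every maximizer on $K$ would be critical.

A critical point $x$ is *strict* if $h$ is differentiable at $x$ and the set of minimizers of $\langle\nabla h(x),\cdot\rangle$ on $K$ is exactly the carrier of $x$. This is strict complementarity. A concave penalty is *regular* if it has finitely many infeasible critical points and is differentiable at each of them. In particular, a penalty with no infeasible critical point is regular.

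### 2.1. Optimization over the Pareto Set

Let $X$ be the Pareto set of $\max\{Bx:x\in K\}$, and let $e=(1,\dots,1)^T$. The penalty in [14] is

$$p(x)=\max\{e^TB(y-x):By\ge Bx,\ y\in K\}.$$

The dual of this linear program has a feasible set independent of $x$. Hence there is a finite set $\Lambda$ of non-negative vectors such that $p$ agrees on $K$ with the finite concave function

$$g(x)=\min_{\lambda\in\Lambda}\ \max_{y\in K}\ (e+\lambda)^TB(y-x).$$

Every supergradient of $g$ has the form $-B^Tw$ with $w\ge e$. A critical point therefore maximizes $w^TBx$ on $K$, so it is feasible.

### 2.2. Bi-Level Linear Programs

Here $K$ consists of pairs $(x,y)$, and a pair is feasible when $y$ maximizes $d^Ty$ over the fibre of $K$ above $x$. On the projection of $K$, the optimal value agrees with a minimum $v(x)$ of finitely many affine functions. The penalty $v(x)-d^Ty$ has supergradients of the form $(\eta,-d)$. Applying (1) within a fibre shows again that every critical point is feasible.

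### 2.3. Zero-One and Complementarity Constraints

Let $K=[0,1]^n$ and $X=\{0,1\}^n$. This set is also given by the complementarity conditions $x_i(1-x_i)=0$. The critical points of $\sum_i x_i(1-x_i)$ form the set $\{0,\frac12,1\}^n$, so $3^n-2^n$ of them are infeasible. Corollary 1 will show that the best regular concave penalty has exactly $2^n-1$.

### 2.4. Morse Sequences

We use discrete Morse functions in sequential form (compare [3]). Let $\mathcal A$ be a family of faces of a polytope. It may include the empty face, which counts as a facet of every vertex.

A *Morse sequence* of $\mathcal A$ is an ordered partition $B_1,\dots,B_r$ of $\mathcal A$ with two properties:

- each block is a *single face* $\{F\}$ or a *pair* $\{G,F\}$, where $G$ is a facet of $F$;
- if $E\in B_i$, $E'\in B_j$ and $E\subset E'$, then $i\le j$.

The family is *paired* if it has a Morse sequence without single faces. The *discrete Morse number* $\mu(K,X)$ is the least number of single faces in a Morse sequence of $\mathcal U(K,X)$.

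Such a sequence builds $K$ from $X$. Adding a pair is the inverse of an elementary collapse, and adding a single face attaches a cell. Thus $K$ *collapses onto* $X$, written $K\searrow X$, precisely when $\mu(K,X)=0$. In that case $X$ is contractible.

Three rules follow directly from the definition. The first is the patchwork theorem [11, Theorem 11.10].

**(R1)** Given an order-preserving map from $\mathcal A$ to a poset, Morse sequences of its fibres can be concatenated along a linear extension to give a Morse sequence of $\mathcal A$.

**(R2)** Deleting a face from a Morse sequence leaves a Morse sequence of the remaining family. The partner of that face, if there is one, becomes single.

**(R3)** A family of faces of a simplex that is closed under adding and deleting a fixed vertex is paired.

## 3. Infeasible Critical Points and Collapses in Problem (P)

We begin with linear functions. For $x\in K$ and $\xi\in\mathbb R^n$, put

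$$\mathcal D(x,\xi)=\{F: x\in F,\ \langle\xi,y-x\rangle\le0\text{ for all }y\in F\}.$$

**Lemma 1.** *Suppose that $\xi$ is constant on the carrier $G$ of $x$. If $G$ is the set of minimizers of $\xi$ on $K$, then $\mathcal D(x,\xi)=\{G\}$. Otherwise $\mathcal D(x,\xi)$ is paired.*

*Proof.* The first assertion is clear, and it covers the case $\dim K=0$. We prove the second by induction on $\dim K$.

Project the cone generated by $K-x$ along the linear space parallel to $G$. The image is a non-zero pointed polyhedral cone. Let $Q$ be a bounded cross-section of it, so that $\dim Q<\dim K$. The faces of $K$ containing $G$ correspond to the faces of $Q$, with $G$ corresponding to the empty face. The function $\xi$ induces a linear function $\lambda$ on $Q$, and $\mathcal D(x,\xi)$ corresponds to the faces on which $\lambda\le0$.

Some $y\in K\setminus G$ satisfies $\langle\xi,y-x\rangle\le0$, so some vertex of $Q$ has $\lambda\le0$. Perturb $\lambda$ slightly to a linear function $\lambda'$ with distinct values at the vertices. The vertices with $\lambda\le0$ are then the lowest ones for $\lambda'$. List them in increasing order as $v_1,\dots,v_s$.

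Send each non-empty face on which $\lambda\le0$ to the index of its highest vertex, and send the empty face to $1$. This map preserves order. Its fibre over $1$ is the pair $\{\emptyset,v_1\}$. For $i\ge2$, its fibre is the family $\mathcal D(v_i,\lambda')$ of $Q$, which is paired by induction because $v_i$ does not minimize $\lambda'$. Now apply (R1). ■

**Theorem 1.** *Let $h:\mathbb R^n\to\mathbb R$ be concave and let $c\in\mathbb R$. Suppose that the set $Z$ of critical points with $h>c$ is finite, possibly empty, and that $h$ is differentiable at each point of $Z$. Then distinct points of $Z$ have distinct carriers, and the family*

$$\{F:\max\nolimits_F h>c\}$$

*has a Morse sequence whose single faces are exactly the carriers of the strict points of $Z$.*

*Proof.* Write $m(F)=\max_Fh$, and let $S(F)$ be the set of maximizers of $h$ on $F$.

*Step 1: faces with a critical maximizer.* Let $z\in Z$ and $\xi=\nabla h(z)$. Let $E_z$ be the face on which $\xi$ attains its minimum over $K$. Then $z\in E_z$, and $h\le h(z)$ on $E_z$ by the supergradient inequality. If $y\in E_z$ and $h(y)=h(z)$, then $\xi\in\partial^+h(y)$, so $y\in Z$. Thus $S(E_z)$ is a finite convex set, and $S(E_z)=\{z\}$.

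Put

$$\mathcal D_z=\mathcal D(z,\xi)=\{F:z\in F\subset E_z\}.$$

Since $h$ is differentiable at $z$, the first-order optimality condition gives

$$z\in S(F)\iff F\in\mathcal D_z\iff S(F)=\{z\}.\tag{2}$$

The families $\mathcal D_z$ are therefore disjoint, and the carriers of the points of $Z$ are distinct. By Lemma 1, $\mathcal D_z$ consists of the carrier of $z$ alone if $z$ is strict, and is paired otherwise.

Fix a value $a>c$ of $m$. Split $\{F:m(F)=a\}$ into the families $\mathcal D_z$ with $h(z)=a$ and a remainder $\mathcal R_a$. If $F\subset F'$ both have value $a$, then $S(F)\subset S(F')$. By (2), they lie in the same part. So there are no inclusions between different parts. Since $m$ preserves order, (R1) reduces the theorem to showing that each $\mathcal R_a$ is paired.

*Step 2: the remaining faces.* By mollifying $h$ and subtracting $\|x\|^2/k$, choose smooth strictly concave functions $h_k$ converging to $h$ uniformly on bounded sets. Let $x_k(F)$ be the unique maximizer of $h_k$ on $F$. For $F\in\mathcal R_a$ and $x=x_k(F)$, put

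$$\mathcal C_k(F)=\{F':x_k(F')=x\}=\mathcal D(x,\nabla h_k(x)).$$

The carrier $G$ of $x$ belongs to this family, and $\nabla h_k(x)$ is constant on $G$.

For large $k$ we have $\mathcal C_k(F)\subset\mathcal R_a$. Indeed, every member $F'$ satisfies $|m(F')-a|\le2\max_K|h_k-h|$. As $m$ has finitely many values, $m(F')=a$ for large $k$. Both $F$ and $F'$ contain $G$, so Step 1 places all three in the same part.

Also, for large $k$ the point $x_k(F)$ is not critical for $h_k$. Suppose otherwise. The $h_k$ are uniformly Lipschitz near $K$, so along a subsequence of critical points we have

$$x_k(F)\to z\in S(F),\qquad \nabla h_k(x_k(F))\to\xi.$$

Passing to the limit in the supergradient inequality and in (1) shows that $z\in Z$. Then (2) contradicts $F\in\mathcal R_a$.

Fix $k$ large enough for all $F\in\mathcal R_a$. The distinct families $\mathcal C_k(F)$ partition $\mathcal R_a$, and each is paired by Lemma 1. If $F\subset F'$, then $h_k(x_k(F))\le h_k(x_k(F'))$, with equality only if the two maximizers coincide. Concatenating the families in increasing order of this value shows that $\mathcal R_a$ is paired. ■

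The converse rests on an explicit formula. For each pair $\{G,F\}$, we make the penalty continue to increase as one leaves $F$ through $G$.

**Theorem 2.** *Let a Morse sequence of $\mathcal U(K,X)$ be given.*

(i) *There is a concave penalty, of class $C^\infty$ near every point of $K\setminus X$, that has exactly one critical point in the relative interior of each single face and no other infeasible critical point. These points are strict, and the Hessian at each is negative definite.*

(ii) *If there are no single faces, there is also a polyhedral concave penalty without infeasible critical points.*

*Proof.* Write the blocks as $B_i=\{G_i,F_i\}$, $1\le i\le r$, where $G_i\subset F_i$ and $G_i=F_i$ for a single face. Choose $b_i$ in the relative interior of $G_i$. Set

$$q_i(x)=\begin{cases}\ell_{G_i}(x)&\text{if }B_i\text{ is a pair},\\ \gamma\|x-b_i\|^2&\text{if }B_i\text{ is a single face},\end{cases}$$

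where $\gamma>0$ is so small that all $q_i\le\frac12$ on $K$. For $M>0$ define the concave functions

$$a_i=i-q_i+M\ell_{F_i}\qquad(1\le i\le r).$$

Let $a_{r+1},\dots,a_s$ be the functions $M\ell_E$, where $E$ runs over the faces contained in $X$. Since $a_i\ge\frac12$ on $K$ for $i\le r$, the function

$$g_0=\min_{1\le j\le s}a_j\tag{3}$$

is a concave penalty.

Let $i\le r$. Then $a_i(b_i)=i$, and $a_j(b_i)\ge i+\frac12$ for $i<j\le r$. For $j<i$ we have $b_i\notin F_j$, since otherwise $G_i\subset F_j$, contrary to the order of the blocks. Also $b_i\notin X$. We can therefore fix $M$ so large that

$$a_j(b_i)\ge i+\tfrac12\qquad(i\le r,\ j\ne i).\tag{4}$$

Consequently $g=g_0$ satisfies

$$g\le a_i\ \text{ on }\mathbb R^n,\qquad g=a_i\ \text{ on a neighbourhood of }b_i\text{ in }\mathbb R^n\qquad(i\le r).\tag{5}$$

We next find the infeasible critical points of any concave penalty $g$ satisfying (5). Let $x$ be one, with $\xi$ as in (1). Its carrier is $G_i$ or $F_i$ for some $i$. In both cases the carrier contains $b_i$, so

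$$\langle\xi,b_i-x\rangle=0.\tag{6}$$

Suppose that $B_i$ is a pair. Choose $w\in F_i\setminus G_i$ and put $p=b_i+\varepsilon(b_i-w)$, with $\varepsilon>0$ small. By (5),

$$g(p)=a_i(p)=i+\varepsilon\ell_{G_i}(w)>i\ge a_i(x)\ge g(x).$$

On the other hand, (1) and (6) give

$$g(p)-g(x)\le\langle\xi,p-x\rangle=-\varepsilon\langle\xi,w-x\rangle\le0.$$

This is a contradiction, so $B_i$ is a single face. Now (5) and (6) yield

$$i=g(b_i)\le g(x)\le i-\gamma\|x-b_i\|^2,$$

and hence $x=b_i$. Conversely, for a single face, $g$ has gradient $M\nabla\ell_{F_i}$ and Hessian $-2\gamma I$ at $b_i$. Thus $b_i$ is a strict critical point.

If there are no single faces, (3) is polyhedral, which proves (ii).

For (i) it remains to smooth $g_0$ while preserving (5). Choose $\delta\in(0,1)$ with $(1+\delta)i<(1-\delta)(i+\frac12)$ for all $i\le r$. Let $\rho$ be a $C^\infty$ probability density of mean $1$ supported in $[1-\delta,1+\delta]$. Define

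$$g(x)=\int_{\mathbb R^s}\min_j\{u_ja_j(x)\}\ \prod_j\rho(u_j)\,du.$$

This function is finite and concave. It satisfies $g\le g_0$ everywhere and $g\ge(1-\delta)g_0$ on $K$, so it is a concave penalty. For $x$ near $b_i$, (4) shows that the minimum is attained at $j=i$ throughout the support of the density. Hence (5) holds.

Finally, the open set on which all $a_j$ are positive contains $K\setminus X$. There the substitution $v_j=u_ja_j(x)$ gives

$$g(x)=\int_{\mathbb R^s}\Big(\min_jv_j\Big)\prod_j\frac{\rho(v_j/a_j(x))}{a_j(x)}\,dv,$$

which is $C^\infty$ in $x$. ■

Together the two theorems give the main result.

**Theorem 3.** *Let $X$ be a non-empty union of faces of a polytope $K$.*

(i) *A set of faces is the set of carriers of the strict infeasible critical points of some regular concave penalty if and only if it is the set of single faces of some Morse sequence of $\mathcal U(K,X)$.*

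(ii) *The least number of infeasible critical points of a regular concave penalty is $\mu(K,X)$.*

(iii) *The following statements are equivalent.*

- (a) $K\searrow X$.
- (b) *Some concave penalty has no infeasible critical point.*
- (c) *There are a polyhedral concave penalty $g$ and a constant $\kappa>0$ with the following property. If $f:\mathbb R^n\to\mathbb R$ is concave, its supergradients on $K$ have norm at most $L$, and $t>\kappa L$, then all critical points of $f+tg$ are feasible.*
- (d) *For some concave penalty $g$, some concave $f:\mathbb R^n\to\mathbb R$ and arbitrarily large values of $t$, all critical points of $f+tg$ are feasible.*

*Proof.* Parts (i) and (ii) follow from Theorem 1, with $h=g$ and $c=0$, and from Theorem 2(i).

In (iii), taking $f=0$ gives (c)$\Rightarrow$(b)$\Rightarrow$(d).

Assume (d), and put $c=\max_Kf$. For large $t$, a face $F$ satisfies $\max_F(f+tg)>c$ exactly when $F\not\subset X$. Choose such a $t$ for which all critical points are feasible. They all have value at most $c$. Theorem 1 now applies with $Z=\emptyset$ and gives (a).

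Assume (a), and take $g$ from Theorem 2(ii). Let $N_K(x)$ be the normal cone of $K$ at $x$. For $x\in K\setminus X$, the compact set $\partial^+g(x)$ is disjoint from the closed cone $-N_K(x)$. Only finitely many pairs of these sets occur, so their distance is at least some $1/\kappa>0$. If $x$ is critical for $f+tg$, then $\eta/t+\xi\in-N_K(x)$ for some $\eta\in\partial^+f(x)$ and $\xi\in\partial^+g(x)$. Hence $1/\kappa\le L/t$, which proves (c). ■

**Corollary 1.** (i) *$K$ collapses onto each of its faces, and onto the feasible sets of Subsections 2.1 and 2.2.*

(ii) *If $X$ has $s$ connected components, then $\mu(K,X)\ge s-1$. Equality holds if $X$ consists of $s$ vertices. In particular, it holds for a pure zero-one program with $K\subset[0,1]^n$ and $s$ feasible points.*

*Proof.* (i) The critical points of $\ell_E$ lie in $E$. The other penalties were examined in Section 2.

(ii) When $K$ is built from $X$, a pair does not change the number of components, and a single face lowers it by at most one. This gives the bound. If $X$ consists of vertices, choose one of them, $v$, and take a Morse sequence of $\mathcal U(K,\{v\})$ without single faces. Delete the other $s-1$ vertices of $X$ and apply (R2). ■

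*Remark 1.* (i) Formula (3) has at most as many terms as $K$ has faces. This number may be exponential in the size of a description of $K$.

(ii) The obstruction concerns critical points in faces of positive dimension. Infeasible critical *vertices*, and hence infeasible strict local minimizers of the penalty, can always be removed. Indeed, take a vertex $v\in X$ and replace $g$ by $\min\{g,\varepsilon\ell_v\}$. For small $\varepsilon>0$, this penalty equals $\varepsilon\ell_v$ near each infeasible vertex.

## 4. Obstructions and Artificial Variables

Contractibility of $X$ is necessary for the conditions of Theorem 3(iii). We now find the dimensions in which it is sufficient. The use of knot groups to obstruct collapses comes from Goodrick [9] and Lickorish [15]. For simplices, the duality in the proof is standard (see [16]).

**Theorem 4.** (i) *If $\dim K\le3$, a concave penalty without infeasible critical points exists if and only if $X$ is contractible.*

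(ii) *For all $d\ge4$ and $k\ge1$, there are a $d$-polytope $K$ and a contractible union of faces $X$ with $\mu(K,X)\ge2k$. For $d=4$, one can take $X$ to be a simple path of edges.*

(iii) *Deciding whether a concave penalty without infeasible critical points exists is NP-hard. This holds even when $K$ is the standard simplex and $X$ is given as the zero set of $\min_{J\in\mathcal J}\sum_{j\in J}x_j$, with $|J|\le5$ for all $J\in\mathcal J$.*

*Proof.* Let $d=\dim K$, and let $F\mapsto F^*$ be the inclusion-reversing bijection onto the faces of a polar polytope. Thus $\dim F^*=d-1-\dim F$ and $K^*=\emptyset$. For a union of faces $Y\subset\partial K$, the family

$$L(Y)=\{F^*:F\in\mathcal U(K,Y)\}$$

is a subcomplex of the boundary of the polar, including the empty face. Reversing the order of the blocks turns Morse sequences of $\mathcal U(K,Y)$ into those of $L(Y)$, and conversely.

The barycentric subdivision of $L(Y)$ is isomorphic to the subcomplex of the barycentric subdivision of $\partial K$ spanned by the barycentres outside $Y$. That subcomplex is a deformation retract of $\partial K\setminus Y$. Hence

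$$L(Y)\simeq\partial K\setminus Y.\tag{7}$$

(i) Only sufficiency needs proof, and we may assume $X\ne K$. By (7) and Alexander duality, $L(X)$ is a non-empty acyclic, hence proper, subcomplex of a sphere of dimension at most two. As long as it contains a 2-cell, some such cell shares an edge with a 2-cell outside the subcomplex, and can be collapsed through that edge. We reach a tree and then a vertex, which we pair with the empty face. Thus $L(X)$ is paired, and so is $\mathcal U(K,X)$.

(ii) First let $d=4$. Represent the connected sum of $k$ trefoil knots by a cycle of unit edges of $\mathbb Z^3$ in the interior of a box $[0,m]^3$. Put

$$K=\operatorname{co}\{(z,\|z\|^2):z\in\{0,\dots,m\}^3\}.$$

The lower boundary of $K$ is the graph of $\sum_i\phi(z_i)$, where $\phi$ interpolates the square function linearly between consecutive integers. Its faces project onto the cells of the unit grid. The cycle therefore lifts to a cycle $Y$ of edges of $K$ with the same knot type in $\partial K\cong S^3$. Remove the relative interior of one edge $e$ from $Y$, and call the resulting path $X$.

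Consider a Morse sequence of $\mathcal U(K,X)$ with $c_j$ single faces of dimension $j$. Both ends of $e$ are feasible, so $e$ is either single or paired with a 2-face. Deleting $e$ gives a Morse sequence of $\mathcal U(K,Y)$ with at most $c_2+1$ single 2-faces. Reverse it and delete the empty face. We obtain a Morse sequence of the non-empty faces of $L(Y)$ with at most $c_2+1$ single edges.

By Forman's theorem [8], a complex with a Morse sequence is homotopy equivalent to a CW complex having one $j$-cell for each single $j$-face. So (7) shows that $\pi_1(S^3\setminus Y)$ can be generated by $c_2+1$ elements.

The sum of $k$ trefoils has $3^{k+1}$ Fox 3-colourings. These are the homomorphisms from its group to the symmetric group on three letters that send meridians to transpositions. They all have the same composition with the sign map, so each generator has at most three possible images. Hence $3^{k+1}\le3^{c_2+1}$, that is, $c_2\ge k$.

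The Euler characteristics of $K$ and $X$ are both $1$, so $\sum_j(-1)^jc_j=0$. It follows that $\sum_jc_j\ge2c_2\ge2k$.

To raise the dimension, let $K'$ be a pyramid over $K$. Let $X'$ be the union of its base $K$ and the cone over $X$ from the apex. These two sets and their intersection $X$ are contractible, so $X'$ is contractible. The members of $\mathcal U(K',X')$ are exactly the pyramids over the members of $\mathcal U(K,X)$. Hence $\mu(K',X')=\mu(K,X)$.

(iii) Tancer [18] proved that it is NP-complete to decide whether a 3-dimensional simplicial complex $L$ collapses to a vertex. Let $L$ have vertices $1,\dots,n$, where we may assume $n\ge6$, and include the empty set in $L$. Let $\mathcal J$ consist of the non-faces of $L$ with at most five elements.

The faces of $K=\{x\ge0:\sum_jx_j=1\}$ are the sets $F_S=\{x\in K:x_j=0\text{ for }j\in S\}$, where $S$ is a proper subset of $\{1,\dots,n\}$. We have $F_S\not\subset X$ exactly when $S$ contains no member of $\mathcal J$, that is, when $S\in L$. Thus $\mathcal U(K,X)$ is $L$ with its order reversed, and it is paired exactly when $L$ collapses to a vertex. Apply Theorem 3(iii). ■

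Our last result shows how the criterion changes when variables may be added. Let

$$\Delta_N=\{y\in\mathbb R^N:y\ge0,\ \textstyle\sum_jy_j\le1\}.$$

Any union of faces of $K\times\Delta_N$ that projects onto $X$ gives a reformulation of (P) with the same objective $f(x)$.

**Theorem 5.** (i) *The pair $(K\times\Delta_N,\ X\times\{0\})$ has a concave penalty without infeasible critical points for some $N$ if and only if $X$ is contractible. For contractible unions of faces of the standard simplex in $\mathbb R^n$, the least such $N$ is not bounded by any computable function of $n$.*

(ii) *If $X\times\{0\}$ may be replaced by any union of faces projecting onto $X$, then such a penalty exists for some $N$ if and only if $X$ is connected.*

*Proof.* By Theorem 3, the new feasible set must be contractible. This proves necessity in both parts. For sufficiency we construct collapses, identifying faces of a simplex with their vertex sets.

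(i) Let $\Sigma$ be the barycentric subdivision of $X$. It has a vertex $w_F$ for each face $F\subset X$, and its simplices are the chains of such faces. We include the empty set in simplicial complexes.

By Whitehead's theorem [19], every contractible finite simplicial complex $\Sigma$ lies in a finite simplicial complex $\Gamma$ that collapses both onto $\Sigma$ and onto a vertex. Let $W$ consist of the vertices of $\Gamma$ and one new vertex $u$. We claim that

$$\{\sigma\subset W:\sigma\notin\Sigma\}\ \text{ is paired}.\tag{8}$$

List first $\Gamma\setminus\Sigma$, then $\{\sigma\cup\{u\}:\sigma\in\Gamma\}$, and then the remaining sets. The first two families are paired by the two collapses of $\Gamma$. The third is paired by (R3) with the vertex $u$. This proves (8).

Take $N=|W|$ and label the non-zero vertices of $\Delta_N$ by $W$. For $\sigma\subset W$ write $\sigma^0=\sigma\cup\{0\}$.

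For a face $F\subset X$, let $\Sigma_F$ be the family of chains, including the empty one, all of whose members contain $F$. For $F\not\subset X$, let $\Sigma_F$ have no members and put $w_F=u$. In both cases $\Sigma_F$ is closed under adding and deleting $w_F$.

The faces of $K\times\Delta_N$ not contained in $X\times\{0\}$ fall into four groups.

1. The faces $F\times\sigma$ and $F\times\sigma^0$ with $\emptyset\ne\sigma\in\Sigma_F$. For fixed $(F,\sigma)$ they form a pair.
2. The faces $F\times\sigma$ with $\emptyset\ne\sigma\in\Sigma\setminus\Sigma_F$. For a fixed chain $\sigma$ with least member $E$, the face $F$ runs over $\mathcal U(K,E)$. This family is paired by Corollary 1(i).
3. The faces $F\times\sigma$ with $\sigma\subset W$ and $\sigma\notin\Sigma$. For fixed $F$ they are paired by (8).
4. The faces $F\times\sigma^0$ with $\sigma\subset W$ and $\sigma\notin\Sigma_F$. For fixed $F$ they are paired by (R3) with the vertex $w_F$.

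Each group is paired by (R1). Every subface of a member of a group is feasible or belongs to the same or an earlier group. A second use of (R1) gives $K\times\Delta_N\searrow X\times\{0\}$.

Every simplicial complex on $n$ vertices is a union of faces of the standard simplex. For a given $N$, the existence of the above collapse can be decided by a finite search. A computable bound on the least $N$ would therefore decide contractibility of finite simplicial complexes. This is impossible by a theorem of Novikov (see [18, Appendix]).

(ii) Since $X$ is connected, we can write $X=E_0\cup\dots\cup E_N$, where the $E_i$ are faces, repetitions are allowed, and $E_{i-1}\cap E_i\ne\emptyset$. Label the vertices of $\Delta_N$ by $0,\dots,N$. Call a face $\sigma$ of $\Delta_N$ *short* if $\max\sigma-\min\sigma\le1$. For short $\sigma$, put $E_\sigma=\bigcap_{i\in\sigma}E_i$. Then

$$X'=\bigcup_{\sigma\text{ short}}E_\sigma\times\sigma$$

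projects onto $X$.

List first the infeasible faces $F\times\sigma$ with $\sigma$ short. For fixed $\sigma$, they form a copy of the paired family $\mathcal U(K,E_\sigma)$. Group the remaining faces by $F$ and the interval $[\min\sigma,\max\sigma]$. Each such group is paired by (R3) with the vertex $\min\sigma+1$. By (R1), $K\times\Delta_N\searrow X'$, and Theorem 3 completes the proof. ■
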